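# A low-friction barrier for fixed-size physics-informed control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavliotis, Spacek, Stoltz and Vaes reduce the variance of Green–Kubo and half-Einstein estimators with neural networks trained on the residual of a Poisson equation. They suggest applying this method to the mobility of Langevin dynamics in nonseparable potentials as the friction $\gamma$ tends to $0$. We prove a lower bound in this limit, for their two-dimensional potential with any nonzero coupling and for a dense set of other analytic potentials. Fix a finite architecture with smooth o-minimal activations, such as tanh or GELU, and allow arbitrary weights. For small $\gamma$, every network that removes a fixed fraction of the asymptotic variance of the forward estimators has a loss at least of order $\gamma^{-2}$, whereas the zero network has loss $1$. Minimizing the loss therefore gives these estimators no variance reduction in the limit. The exponent is sharp, and the obstruction comes from the loss: a single sufficiently wide tanh network, fitted at one suitable friction and then rescaled, reduces the same variance by any prescribed factor at all smaller frictions.

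**Keywords.** physics-informed neural networks, control variates, underdamped limit, non-integrability

## 1 Introduction

This paper studies how much variance reduction the neural control variates of [15] can provide for Langevin dynamics at low friction.

**Mathematical framework and objective.** Let $\mathbf T=\mathbf R/2\pi\mathbf Z$ and $\mathcal X=\mathbf T^2\times\mathbf R^2$, and let $V$ be a real-analytic function on $\mathbf T^2$. With unit mass and temperature, Langevin dynamics reads

$$dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t .$$

We start it from its invariant probability measure $\mu\propto \mathrm e^{-H}$, where $H=|p|^2/2+V(q)$. Inner products and norms are those of $L^2(\mu)$. The generator is

$$\mathcal L_\gamma=\mathcal A+\gamma\mathcal S,\qquad \mathcal A=p\cdot\nabla_q-\nabla V\cdot\nabla_p,\qquad \mathcal S=\Delta_p-p\cdot\nabla_p .$$

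Fix a unit vector $\mathbf e$ and set $f=\mathbf e\cdot p$. The mobility is $\rho_\gamma=\langle f,G_\gamma\rangle$, where $G_\gamma$ is the mean-zero solution of $-\mathcal L_\gamma G_\gamma=f$.

In [15], a network $\psi\approx G_\gamma$ provides the static approximation $\langle f,\psi\rangle$ of $\rho_\gamma$, which is then corrected by simulation. Two quantities are attached to $\psi$:

$$\mathscr L_\gamma(\psi)=\|r\|^2,\qquad \mathscr R_\gamma(\psi)=\frac{\langle r,-\mathcal L_\gamma^{-1}r\rangle}{\rho_\gamma},\qquad\text{where } r=f+\mathcal L_\gamma\psi .$$

The first is the physics-informed loss minimized in training. The second is the factor by which the forward control variate multiplies the asymptotic variance. Both equal $1$ for $\psi=0$.

Momentum reversal conjugates $\mathcal L_\gamma$ to its adjoint. An approximate solution $\psi^*$ of the adjoint equation thus corresponds to the forward approximation $\widetilde\psi(q,p)=-\psi^*(q,-p)$. Table 1.1 expresses the six variance formulas of [15, Corollaries 3.1–3.6] in this notation.

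*Table 1.1: Asymptotic variance relative to the estimator without control variate.*

| Estimator | Forward | Adjoint | Combined |
|---|---|---|---|
| Green–Kubo | $\mathscr R_\gamma(\psi)$ | $\mathscr L_\gamma(\widetilde\psi)$ | $\mathscr L_\gamma(\widetilde\psi)\,\mathscr R_\gamma(\psi)$ |
| Half-Einstein | $\mathscr R_\gamma(\psi)$ | $\mathscr R_\gamma(\widetilde\psi)$ | $\mathscr R_\gamma(\widetilde\psi)\,\mathscr R_\gamma(\psi)$ |

The Langevin experiment in [15] uses the potential

$$V_\delta(q)=-\frac{\cos 2q_1+\cos q_2}{2}-\delta\cos q_1\cos q_2, \tag{1.1}$$

with $\delta=1/2$ and $\gamma=1$. The variance of the combined estimators falls by a factor of more than $2000$. Section 5 of that paper proposes extending the method to $\gamma\to0$ for nonseparable potentials. We determine what happens in this limit when the architecture is fixed.

**Earlier work.** In one dimension, $\gamma G_\gamma$ converges as $\gamma\to0$ [8]. Control variates for two-dimensional problems were built from one-dimensional approximations and studied numerically in [16]. We know of no earlier lower bound for trained control variates in this regime.

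Failures of physics-informed networks have been traced to difficult optimization [7, 11], and to the loss and the approximation of discontinuous solutions [20]. Our obstruction persists under exact minimization, even for classes that contain very good control variates.

**From small losses to first integrals.** The solution $G_\gamma$ has size $1/\gamma$. Writing $\psi=\phi/\gamma$, the residual becomes $f+\gamma^{-1}\mathcal A\phi+\mathcal S\phi$. A bounded loss forces $\phi$ to approach an exact first integral of the Hamiltonian flow. A small variance only requires $\nabla_p\phi$ to be close to $\nabla_p(\gamma G_\gamma)$.

Classical non-integrability theorems do not rule out such limits. Sets of networks are not closed [13], and diverging weights can produce functions that are only piecewise smooth. Moreover, Lipschitz first integrals correlated with $f$ do exist, because of KAM tori. We have to show that networks of fixed size cannot converge to them.

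The proof compares two dimensions. The derivatives of order at most $k$ of a network, along a Poincaré section, lie in an algebraic set of dimension $O(k)$. Counts of this kind go back to Hilbert and Ostrowski; see [6] for networks. A first integral with this property confines the derivatives of the flow to a set of dimension $O(k)$ as well. For (1.1) with $\delta\ne0$, we show that the latter dimension is at least $k^2/4$. This step uses monodromy, following Ziglin [21] and Morales-Ruiz, Ramis and Simó [14]. Its closest antecedent is the criterion of Casale and Weil [4], which deduces maximality of the Malgrange pseudogroup from the variational equations along one solution.

**Our contributions.** Networks are understood in the sense of Subsection 3.1, which includes those of [15].

- For $V_\delta$ with any $\delta\neq0$, any fixed architecture and any $\theta<1$, we prove that $\mathscr R_\gamma(\psi)\le\theta$ forces $\mathscr L_\gamma(\psi)\ge c\gamma^{-2}$ for small $\gamma$ (Theorem 4.1). If the losses stay bounded, four entries of Table 1.1 therefore have limit inferior at least $1$. The other two have a positive lower bound that is independent of the architecture.
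- For every analytic $V$, we show that a network fitted at one friction can be rescaled to all smaller frictions, with a uniform bound on $\mathscr R_\gamma$ that can be made arbitrarily small (Theorem 4.3). In particular, the exponent $2$ is sharp.
- We prove the non-integrability statement behind the lower bound, for $V_\delta$ with $\delta\ne0$ and for a dense set of analytic potentials (Propositions 3.5 and 5.1, Corollary 5.2). The lower bound holds for all these potentials.

As in the analysis of [15], time is continuous. The loss is the exact integral against $\mu$. We do not estimate how fast an architecture must grow to escape the lower bound.

**Plan of the paper.** Section 2 collects estimates on the Poisson equation, and Section 3 studies first integrals that are limits of networks. The variance bounds are proved in Section 4 and applied to (1.1) in Section 5. Section 6 discusses extensions.

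## 2 The Poisson equation at low friction

The results of this section are auxiliary and rest on classical arguments. Constants denoted by $C$ depend only on $V$ and $\mathbf e$.

Let $\Pi\phi=\phi-\int\phi\,d\mu$. Let $\mathscr C$ be the space of smooth functions that grow at most polynomially, together with all their derivatives. The operator $\mathcal L_\gamma$ is a bijection of $\Pi\mathscr C$ [10, 12, 19]. On $\mathscr C$, the operator $\mathcal A$ is antisymmetric and $\langle-\mathcal S\phi,\chi\rangle=\langle\nabla_p\phi,\nabla_p\chi\rangle$. We use the weak norm

$$\|g\|_{-1}=\sup\bigl\{\langle g,\chi\rangle:\ \chi\in\mathscr C,\ \|\chi\|_{H^1(\mu)}\le1\bigr\},$$

which satisfies $\|g\|_{-1}\le\|g\|$ and $\|\mathcal S\phi\|_{-1}\le\|\nabla_p\phi\|$.

Set $u_\gamma=\gamma G_\gamma$ and $m(\gamma)=\gamma\rho_\gamma$. The Poisson equation gives

$$\langle\nabla_pu_\gamma,\nabla_p\phi\rangle=\langle f,\phi\rangle+\gamma^{-1}\langle\mathcal Au_\gamma,\phi\rangle \tag{2.1}$$

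whenever $\phi$ is in $\mathscr C$ or is Lipschitz with compact support. Hence $m(\gamma)=\|\nabla_pu_\gamma\|^2$. Gaussian integration by parts also gives $m(\gamma)=\int\mathbf e\cdot\nabla_pu_\gamma\,d\mu$, so $m(\gamma)\le1$. Since $r=-\mathcal L_\gamma(G_\gamma-\psi)$, we have

$$\mathscr R_\gamma(\psi)=\frac{\|\nabla_p(u_\gamma-\gamma\psi)\|^2}{m(\gamma)} . \tag{2.2}$$

**Lemma 2.1 (Coercivity estimates).** *For $\phi\in\mathscr C$ and $0<\gamma\le1$,*

$$\|\Pi\phi\|\le C\bigl(\|\nabla_p\phi\|+\|\mathcal A\phi\|_{-1}\bigr), \tag{2.3}$$

$$\gamma\bigl(\|\Pi\phi\|+\|\nabla_p\phi\|\bigr)\le C\|\mathcal L_\gamma\phi\| . \tag{2.4}$$

The first bound is a kinetic Poincaré inequality of the type proved in [1].

*Proof.* Assume that $\phi=\Pi\phi$, and let $\bar\phi(q)$ be its Gaussian average in $p$. The Gaussian Poincaré inequality gives $\|\phi-\bar\phi\|\le\|\nabla_p\phi\|$.

Solve $-\Delta w+\nabla V\cdot\nabla w=\bar\phi$ on $\mathbf T^2$ and put $\chi=p\cdot\nabla w$. By elliptic regularity, $\|\chi\|_{H^1(\mu)}+\|\mathcal A\chi\|\le C\|\bar\phi\|$. The Gaussian average of $\mathcal A\chi$ is $-\bar\phi$, so

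$$\|\bar\phi\|^2=\langle\mathcal A\phi,\chi\rangle+\langle\phi-\bar\phi,\mathcal A\chi\rangle\le C\|\bar\phi\|\bigl(\|\mathcal A\phi\|_{-1}+\|\nabla_p\phi\|\bigr).$$

This proves (2.3), and hence $\|\Pi\phi\|\le C(\|\nabla_p\phi\|+\|\mathcal L_\gamma\phi\|)$. Inserting this bound in $\gamma\|\nabla_p\phi\|^2\le\|\Pi\phi\|\,\|\mathcal L_\gamma\phi\|$ yields (2.4). ∎

**Lemma 2.2 (Dependence on the friction).** *For $0<\gamma\le\eta$,*

$$\|\nabla_p(u_\gamma-u_\eta)\|^2=\frac{\eta-\gamma}{\eta+\gamma}\bigl(m(\eta)-m(\gamma)\bigr). \tag{2.5}$$

*The function $m$ is nondecreasing, and $m_0=\lim_{\gamma\to0}m(\gamma)$ is positive.*

The identity is an elementary form of the spectral representations of effective diffusivities in [2, 3].

*Proof.* Write (2.1) with $\phi=u_\eta$, and again with $\gamma$ and $\eta$ exchanged. Antisymmetry of $\mathcal A$ gives

$$(\gamma+\eta)\langle\nabla_pu_\gamma,\nabla_pu_\eta\rangle=\gamma m(\eta)+\eta m(\gamma).$$

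Expanding the square proves (2.5), and monotonicity follows.

By Lemma A.1, the Hamiltonian flow has a compactly supported Lipschitz first integral $\chi$ with $\langle f,\chi\rangle>0$. This flow preserves $\mu$, so $\langle\mathcal Au_\gamma,\chi\rangle=0$. Then (2.1) gives $m(\gamma)\ge\langle f,\chi\rangle^2/\|\nabla_p\chi\|^2$. ∎

Combining (2.2), (2.4) and $m_0>0$, we obtain a constant $C_*=C_*(V,\mathbf e)$ such that

$$\mathscr R_\gamma(\psi)\le C_*\mathscr L_\gamma(\psi)\qquad\text{for all }\psi\in\mathscr C,\ 0<\gamma\le1. \tag{2.6}$$

## 3 First integrals that are limits of networks

We describe limits of networks in Subsection 3.1 and compare their derivatives with those of the Hamiltonian flow in Subsection 3.2.

On $\mathcal X_+=\{p_2>0\}$ we use the coordinates $(x,y,s,E)=(q_1,p_1,q_2,H)$, and write

$$v=p_2=\sqrt{2E-2V(x,s)-y^2}.$$

The derivatives in $x$ and $y$ at fixed $(s,E)$ are the commuting vector fields

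$$D_x=\partial_{q_1}-\frac{\partial_1V}{p_2}\,\partial_{p_2},\qquad D_y=\partial_{p_1}-\frac{p_1}{p_2}\,\partial_{p_2}.$$

The $k$-jet of a function at $z\in\mathcal X_+$ is $j^k\phi(z)=(D^\alpha\phi(z))_{|\alpha|\le k}$, where $D=(D_x,D_y)$. Algebraic sets and their dimensions are taken over $\mathbf C$.

### 3.1 Architectures and their limits

An *architecture* is a finite list of units. Each unit is one of the following:

1. $p_1$, $p_2$, or a prescribed real-analytic function $a(q)$ on $\mathbf T^2$;
2. an affine combination of earlier units, whose coefficients are free real weights;
3. a product of two earlier units;
4. $\sigma(u)$, where $u$ is an earlier unit and $\sigma$ is a prescribed activation.

The last unit is of the second type and is the output. We denote by $\mathcal N$ the set of outputs over all values of the weights. It is stable under multiplication by scalars and addition of constants.

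Activations must be smooth, with derivatives of all orders growing at most polynomially, so that $\mathcal N\subset\mathscr C$. They must also be definable in the Pfaffian closure of the real field with restricted analytic functions, which is o-minimal [18]. This allows tanh, the logistic function, softplus and GELU, and excludes the sine. The featurization of [15] is covered, as are $V$, $\nabla V$ and $H$ used as additional features.

We need o-minimality only through *uniform finiteness*: the members of a definable family of subsets of $\mathbf R$ have a bounded number of connected components [5, Chapter 3].

**Lemma 3.1 (Regularity of weak limits).** *Suppose that $\phi_n\in\mathcal N$ converges weakly to $\phi$ in $L^2(\mu)$, and let $k\ge1$. There is an open set $U$ of full measure on which $\phi$ has a $C^k$ representative. Each point of $U$ has a neighborhood on which a subsequence converges to $\phi$ in $C^k$.*

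No bound on the weights is required.

*Proof.* Work on a closed unit cube $Q$ in the variables $(q,p)$, with Lebesgue measure $|\cdot|$. On $Q$, the networks and their derivatives form definable families.

Let $w$ be a partial derivative of order at most $k$ of a network. By uniform finiteness, the sets $\{\partial_iw>0\}$ and $\{\partial_iw<0\}$ meet every line in direction $i$ in at most $n_0$ intervals in total, with $n_0$ independent of the weights. Hence $\int_Q|\partial_iw|\mathbf 1_{|w|\le M}\le2n_0M$, and

$$\bigl|\{|\partial_iw|>M'\}\bigr|\le\bigl|\{|w|>M\}\bigr|+\frac{2n_0M}{M'} .$$

Fix $\varepsilon>0$. The sequence is bounded in $L^2(Q)$. By Chebyshev's inequality and induction on the order of differentiation, there is $M$ such that all the sets

$$\mathcal B_n=\Bigl\{z\in Q:\ \max_{|\alpha|\le k+1}|\partial^\alpha\phi_n(z)|>M\Bigr\}$$

have measure at most $\varepsilon$.

Thicken $\mathcal B_n$ inside $Q$ by a length $\varrho$ in each of the four coordinate directions successively. The intermediate sets belong to definable families, with the weights and $\varrho$ as parameters. They therefore meet each coordinate line in at most $n_1$ intervals, with $n_1$ independent of $n$ and $\varrho$. Each thickening adds at most $2n_1\varrho$ to the measure. For small $\varrho$, the resulting sets $\mathcal B_n'=Q\cap(\mathcal B_n+[-\varrho,\varrho]^4)$ all have measure at most $2\varepsilon$.

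By Fatou's lemma, the points of $Q$ that lie outside $\mathcal B_n'$ for infinitely many $n$ have measure at least $1-2\varepsilon$. Near any such interior point, a subsequence is bounded in $C^{k+1}$. By the Arzelà–Ascoli theorem, a further subsequence converges there in $C^k$, necessarily to $\phi$. Let $U$ be the union of these neighborhoods over all $\varepsilon$ and $Q$. ∎

**Lemma 3.2 (Jets of networks).** *There is a constant $K_{\mathcal N}$ with the following property. For every $k\ge1$, all the jets $j^k\psi(z)$, with $\psi\in\mathcal N$ and $z\in\mathcal X_+$, lie in one algebraic set $Z_k$ of dimension at most $K_{\mathcal N}k$.*

*Proof.* We have $D_xv=-\partial_1V/v$ and $D_yv=-y/v$. For a function of $q$, we have $D_xa=\partial_1a$ and $D_ya=0$. By the product and chain rules, and induction along the list of units, $j^k\psi(z)$ is a fixed polynomial function of the weights and of the numbers

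$$y,\quad v,\quad v^{-1},\quad \partial_1^jV(q),\quad \partial_1^ja(q),\quad \sigma^{(j)}(u(z))\qquad(0\le j\le k).$$

Here $a$ and $\sigma(u)$ range over the units of the first and fourth types. There are at most $K_{\mathcal N}k$ arguments. Take for $Z_k$ the Zariski closure of the image of this polynomial map. ∎

### 3.2 Jets of the Hamiltonian flow

On $\mathcal X_+$ we may use $s$ as time. At fixed $E$, Hamilton's equations become

$$\frac{dx}{ds}=\frac yv,\qquad\frac{dy}{ds}=-\frac{\partial_1V(x,s)}{v}. \tag{3.1}$$

This system is Hamiltonian, with Hamiltonian $-v$. Let $h_t$ be the local area-preserving map that advances $(x,y)$ from time $s$ to time $s+t$. For $z=(x,y,s,E)$, set

$$J_k(t,z)=\bigl(D^\alpha h_t(z)\bigr)_{1\le|\alpha|\le k}.$$

The scalar components of $J_k(\cdot,z)$ are analytic germs at $t=0$. Let $d_k(z)$ be the largest number of them that are algebraically independent over $\mathbf C$. Equivalently, $d_k(z)$ is the dimension of the smallest algebraic set containing $J_k(t,z)$ for all small $t$. Put $d_k(V)=\max_{z\in\mathcal X_+}d_k(z)$.

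**Assumption 1 (Superlinear growth of the jets).** *The potential satisfies $\limsup_{k\to\infty}d_k(V)/k=+\infty$.*

We verify this assumption in Section 5 along a single orbit. The next lemma explains why one orbit is enough.

**Lemma 3.3 (From one orbit to almost all).** *For almost every $z\in\mathcal X_+$, $d_k(z)=d_k(V)$.*

*Proof.* Choose $z_*$ attaining the maximum, and $d_k(V)$ components that are algebraically independent at $z_*$. For each $n$, their monomials of degree at most $n$ are linearly independent power series in $t$. The matrix of Taylor coefficients of these monomials thus has a maximal minor $\Delta_n$ with $\Delta_n(z_*)\ne0$. Now

$$\partial_t^jD^\alpha h_t\big|_{t=0}=D^\alpha(p_2^{-1}\mathcal A)^j(q_1,p_1), \tag{3.2}$$

so $\Delta_n$ is real-analytic on the connected set $\mathcal X_+$. Its zero set has measure zero. Outside the union of these zero sets over $n$, the chosen components are algebraically independent. ∎

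**Lemma 3.4 (Constraint imposed by a first integral).** *Let $U\subset\mathcal X_+$ be open, let $k\ge1$, and let $\phi\in C^k(U)$ satisfy $\mathcal A\phi=0$. Suppose that $j^k\phi(U)$ lies in an algebraic set $Z$. At every $z\in U$ with $D_y\phi(z)\ne0$,*

$$d_k(z)\le\dim Z+2k .$$

*Proof.* Fix the coordinates $s,E$ of $z$. Set $\phi_t=\phi(\cdot,\cdot,s+t,E)$ and $Y_t=(D_y\phi_t,-D_x\phi_t)$. For small $t$, we have $\phi_t\circ h_t=\phi_0$ near $(x,y)$. Since $h_t$ preserves area, it maps the Hamiltonian vector field $Y_0$ to $Y_t$. Therefore

$$D_xh_t=\frac{Y_t\circ h_t+(D_x\phi_0)\,D_yh_t}{D_y\phi_0}.$$

Apply $D_x^iD_y^j$ with $i+j\le k-1$, and evaluate at $z$. The right-hand side becomes a polynomial, with coefficients independent of $t$, in two groups of quantities. The first is the $k$-jet of $\phi$ at $(h_t(z),s+t,E)$. The second consists of derivatives of $h_t$ of order between $1$ and $k$ that contain at most $i$ factors $D_x$.

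By induction on $i$, $J_k(t,z)$ is a fixed polynomial function of that jet of $\phi$ and of the $2k$ components of $(D_y^jh_t(z))_{1\le j\le k}$. It thus lies in a polynomial image of $Z\times\mathbf C^{2k}$, whose Zariski closure has dimension at most $\dim Z+2k$. ∎

**Proposition 3.5 (Limiting first integrals carry no current).** *Suppose that Assumption 1 holds. Let $\phi$ be a weak limit in $L^2(\mu)$ of a sequence in $\mathcal N$. If $\mathcal A\phi=0$ and $\nabla_p\phi\in L^2(\mu)$ in the sense of distributions, then $\phi$ is invariant under rotations of $p$. In particular, $\langle f,\phi\rangle=0$.*

*Proof.* Choose $k$ with $d_k(V)>(K_{\mathcal N}+2)k$, and take $U$ from Lemma 3.1. The set $Z_k$ is closed, so it contains $j^k\phi(z)$ for all $z\in U\cap\mathcal X_+$. By Lemmas 3.3 and 3.4, $D_y\phi=0$ almost everywhere on this set. Equivalently,

$$(p_2\partial_{p_1}-p_1\partial_{p_2})\phi=0 .$$

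The function $\phi(q,-p)$ satisfies the same hypotheses for another fixed architecture, so the identity also holds almost everywhere on $\{p_2<0\}$. The distribution on its left-hand side is a locally integrable function, and is therefore zero on $\mathcal X$. Its vector field generates the rotations of $p$. ∎

## 4 Variance reduction in the underdamped limit

We prove the lower bound in Subsection 4.1, and the construction that matches it in Subsection 4.2.

### 4.1 Networks with a small loss

**Theorem 4.1 (Lower bound for a fixed architecture).** *Suppose that $V$ satisfies Assumption 1, and let $\mathcal N$ be the set of networks of a fixed architecture.*

*(i) For every $\theta<1$ there are $c,\gamma_0>0$, depending on $\theta$, $\mathcal N$, $V$ and $\mathbf e$, such that for all $0<\gamma\le\gamma_0$ and $\psi\in\mathcal N$,*

$$\mathscr R_\gamma(\psi)\le\theta\quad\Longrightarrow\quad\mathscr L_\gamma(\psi)\ge\|f+\mathcal L_\gamma\psi\|_{-1}^2\ge\frac c{\gamma^2}.$$

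*(ii) If $\psi_\gamma\in\mathcal N$ and $\mathscr L_\gamma(\psi_\gamma)$ stays bounded as $\gamma\to0$, then*

$$\liminf_{\gamma\to0}\mathscr R_\gamma(\psi_\gamma)\ge1,\qquad\lim_{\gamma\to0}\frac{\langle f,\psi_\gamma\rangle}{\rho_\gamma}=0 .$$

*(iii) With the constant of (2.6), which does not depend on the architecture,*

$$\liminf_{\gamma\to0}\ \inf_{\psi\in\mathcal N}\mathscr L_\gamma(\psi)\ge\frac1{C_*}.$$

Part (ii) covers every training procedure whose output has a loss no larger than that of the zero network. In the limit, the forward control variate removes none of the variance, and its static term captures none of the mobility. Part (i) shows that measuring the residual in $H^{-1}(\mu)$ does not help. Part (iii) bounds the gain of the near-zero-cost adjoint Green–Kubo estimator of [15], however its weights are chosen.

*Proof.* Consider sequences $\gamma_n\to0$ and $\psi_n\in\mathcal N$, with residuals $r_n$, such that $\mathscr R_{\gamma_n}(\psi_n)$ is bounded and $\gamma_n\|r_n\|_{-1}\to0$. We claim that

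$$\liminf_{n\to\infty}\mathscr R_{\gamma_n}(\psi_n)\ge1,\qquad\gamma_n\langle f,\psi_n\rangle\to0 . \tag{4.1}$$

Set $\phi_n=\gamma_n\Pi\psi_n\in\mathcal N$. By (2.2), $M=\sup_n\|\nabla_p\phi_n\|$ is finite. The identity

$$\mathcal A\phi_n=\gamma_n(r_n-f-\mathcal S\phi_n)$$

shows that $\|\mathcal A\phi_n\|_{-1}\to0$. By (2.3), the sequence $(\phi_n)$ is bounded in $L^2(\mu)$. Each of its weak limit points satisfies the hypotheses of Proposition 3.5. Hence $\langle f,\phi_n\rangle\to0$, which is the second part of (4.1).

For fixed $\eta>0$, equation (2.1) now gives

$$\langle\nabla_pu_\eta,\nabla_p\phi_n\rangle=\langle f,\phi_n\rangle-\eta^{-1}\langle u_\eta,\mathcal A\phi_n\rangle\longrightarrow0 .$$

Using (2.5), we deduce that

$$\limsup_{n\to\infty}\bigl|\langle\nabla_pu_{\gamma_n},\nabla_p\phi_n\rangle\bigr|\le M\sqrt{m(\eta)-m_0}.$$

Letting $\eta\to0$ shows that this inner product tends to $0$. Expanding (2.2) and using $m_0>0$, we obtain

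$$\mathscr R_{\gamma_n}(\psi_n)=1+\frac{\|\nabla_p\phi_n\|^2}{m(\gamma_n)}+o(1),$$

which proves (4.1).

If (i) failed, there would be sequences as above with $\mathscr R_{\gamma_n}(\psi_n)\le\theta$, contradicting (4.1). For (ii), the bound (2.6) shows that (4.1) applies along every sequence $\gamma_n\to0$, and we use $\gamma\rho_\gamma\ge m_0$. For (iii), apply (ii) and (2.6) to networks whose loss is within $\gamma$ of the infimum, which is at most $1$. ∎

**Remark 4.2 (Separable case).** Parts (i) and (ii) are false for $V_0$ and $\mathbf e=(1,0)$. Let $\sigma$ be an admissible smooth step, built from $\mathrm e^{-1/u}$, that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. Put $H_1=(p_1^2-\cos2q_1)/2$ and $\chi=\sigma(H_1-1)\sigma(p_1)$. Since $H_1\ge1$ implies $|p_1|\ge1$, the network $\chi$ is a first integral, and $b=\langle f,\chi\rangle>0$. By (2.1) and (2.2),

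$$\mathscr L_\gamma\Bigl(\frac{c\chi}\gamma\Bigr)=1-2cb+c^2\|\mathcal S\chi\|^2,\qquad\mathscr R_\gamma\Bigl(\frac{c\chi}\gamma\Bigr)=1-\frac{2cb-c^2\|\nabla_p\chi\|^2}{m(\gamma)} .$$

For small $c>0$, both quantities stay below $1$ uniformly in $\gamma$.

### 4.2 Networks fitted at a larger friction

**Theorem 4.3 (Variance reduction uniform in the friction).** *Let $V$ be any real-analytic potential on $\mathbf T^2$. For $0<\gamma\le\eta\le1$ and $\psi\in\mathscr C$, set $\psi_\gamma=(\eta/\gamma)\psi$ and $r=f+\mathcal L_\gamma\psi_\gamma$. Then*

$$\mathscr R_\gamma(\psi_\gamma)+\sup_{T\ge1/\gamma}\frac1{2T\rho_\gamma}\mathbf E\left|\int_0^Tr(q_t,p_t)\,dt\right|^2\le C\bigl(m(\eta)-m_0+\eta^2+\mathscr L_\eta(\psi)\bigr). \tag{4.2}$$

*Consequently, for every $\varepsilon>0$ there are $\eta>0$ and one tanh network $\psi$, with two hidden layers and inputs $\cos q_i,\sin q_i,p_i$, such that $\mathscr R_\gamma(\psi_\gamma)\le\varepsilon$ for all $\gamma\le\eta$.*

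By Table 1.1, the combined half-Einstein estimator with $\widetilde\psi=\psi_\gamma$ then has relative variance at most $\varepsilon^2$. The second term of (4.2) shows that the integrated residual is already small at the relaxation time $1/\gamma$.

The residual of $\psi_\gamma$ is $f+(\eta/\gamma)\mathcal A\psi+\eta\mathcal S\psi$, so its loss is $O(\gamma^{-2})$. The exponent in Theorem 4.1(i) is therefore sharp.

*Proof.* Let $g=u_\gamma-\eta\psi=(u_\gamma-u_\eta)+\eta(G_\eta-\psi)$. We have $\|\mathcal Au_\gamma\|_{-1}=\gamma\|f+\mathcal Su_\gamma\|_{-1}\le2\gamma$, and likewise for $u_\eta$. Apply (2.3) and (2.5) to the first summand, and (2.4) at friction $\eta$ to the second. This gives

$$\|\Pi g\|^2+\|\nabla_pg\|^2\le C\bigl(m(\eta)-m_0+\eta^2+\mathscr L_\eta(\psi)\bigr).$$

By (2.2), $\mathscr R_\gamma(\psi_\gamma)\le\|\nabla_pg\|^2/m_0$. Since $\gamma r=-\mathcal L_\gamma g$, Itô's formula yields

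$$\gamma\int_0^Tr\,dt=g(q_0,p_0)-g(q_T,p_T)+\sqrt{2\gamma}\int_0^T\nabla_pg\cdot dW_t .$$

By stationarity and Itô's isometry, the expression under the supremum in (4.2) is at most

$$\frac1{m_0}\left(\frac{4\|\Pi g\|^2}{\gamma T}+2\|\nabla_pg\|^2\right).$$

This proves (4.2).

For the last assertion, first choose $\eta$ small. It remains to make $\mathscr L_\eta(\psi)$ small. Embed $\mathcal X$ in $\mathbf R^6$ by the six inputs, and extend $G_\eta$ to a smooth function whose derivatives grow at most polynomially. By [9, Theorem 4], for any finite measure on $\mathbf R^6$, tanh networks with one hidden layer approximate every $C^2$ function of finite $H^2$ norm in that norm. Applying this to the image of $(1+|p|^2)\mu$ gives networks with arbitrarily small $\mathscr L_\eta$. Replacing $\psi$ by $\lambda^{-1}\tanh(\lambda\psi)$ with $\lambda$ small adds a second hidden layer and changes the loss arbitrarily little. ∎

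## 5 Application to a nonseparable potential

We now verify Assumption 1 for every nonseparable member of the family (1.1), and then for a dense set of potentials.

**Proposition 5.1 (Quadratic growth of the jets).** *For every $\delta\ne0$ and $k\ge1$, $d_k(V_\delta)\ge k^2/4$.*

As in the criterion of [4], the two facts to establish are that the linearized equation has a large group and that the nonlinear terms enlarge it. Both are checked by hand.

*Proof.* Put $a=\frac12+\delta$. When $a\ne0$, let $\nu\in\mathbf C$ satisfy

$$\nu^2=\frac14+\frac{2\delta}a,\qquad\text{that is,}\qquad16\nu^2=\frac{4(1+18\delta)}{1+2\delta}.$$

The translation $q_1\mapsto q_1+\pi$ changes $V_\delta$ into $V_{-\delta}$ and preserves $d_k(V)$, so we may choose the sign of $\delta$. We choose it so that

$$a\ne0,\qquad4\nu\notin\mathbf Z . \tag{5.1}$$

This is always possible. For $\delta>0$ we have $4<16\nu^2<36$, so (5.1) fails only for $\delta=\frac5{54},\frac3{10},\frac{21}{22}$. At the opposite values of $\delta$, we have $a\ne0$, and $16\nu^2$ equals $-\frac{36}{11},-44,\frac{356}5$ respectively. None of these is the square of an integer.

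**The monodromy groups.** For large $E$, system (3.1) has the solution $x=y=0$, along which

$$v^2=2E+1+2a\cos s .$$

Let $\Sigma$ be the complex curve defined by this equation, with $s\in\mathbf C/2\pi\mathbf Z$. Take the base point $s=0$, $v>0$, and let $z_*=(0,0,0,E)$.

Along any path in $\Sigma\setminus\{v=0\}$, system (3.1) is holomorphic for $(x,y)$ near $0$. Each loop therefore defines a germ of biholomorphism of $(\mathbf C^2,0)$. This germ preserves area, and it is odd because $V_\delta$ is even in $x$. The $k$-jets of these germs form a group. Its Zariski closure $\Gamma_k$, in the group of invertible $k$-jets fixing $0$, is an algebraic group. Truncation maps $\Gamma_k$ onto $\Gamma_{k-1}$, since morphisms of algebraic groups have closed image.

The jet associated with a loop is the value obtained by continuing $J_k(\cdot,z_*)$ analytically along that loop. Polynomial relations survive analytic continuation, so

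$$d_k(V_\delta)\ge d_k(z_*)\ge\dim\Gamma_k . \tag{5.2}$$

**Choice of the energy.** Put $\epsilon=(2E)^{-1/2}$. Then $1/v=\epsilon+O(\epsilon^3)$, and $\partial_1V_\delta=\sin2x+\delta\sin x\cos s$. The real loop $s\in[0,2\pi]$ therefore gives the map

$$(x,y)\mapsto(x,y)+2\pi\epsilon\,(y,-\sin2x)+O(\epsilon^2),$$

uniformly on a complex neighborhood of $0$. Write its $3$-jet as $B+P$, with $B$ linear and $P$ homogeneous cubic. As $\epsilon\to0$,

$$\frac{B-I}{2\pi\epsilon}\to\begin{pmatrix}0&1\\-2&0\end{pmatrix},\qquad\frac P{2\pi\epsilon}\to\Bigl(0,\frac43x^3\Bigr).$$

The real matrix $B$ has determinant $1$. Its eigenvalues are thus $\mathrm e^{\pm i\vartheta}$, where $\vartheta$ is continuous in $\epsilon$ and $\vartheta\sim2\sqrt2\,\pi\epsilon$.

Choose a linear form $\zeta$ such that $\zeta\circ B=\mathrm e^{i\vartheta}\zeta$ and $\zeta\to y+i\sqrt2\,x$. Let $\bar\zeta$ be the form with conjugate coefficients. In the limit, $x=(\zeta-\bar\zeta)/(2\sqrt2\,i)$, and $x^3$ has a nonzero coefficient on $\zeta^2\bar\zeta$. We can therefore fix a large $E$ such that

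$$\vartheta/\pi\notin\mathbf Q,\qquad\text{the coefficient of }\zeta^2\bar\zeta\text{ in }\zeta\circ P\text{ is nonzero}. \tag{5.3}$$

**First-order jets.** We show that $\Gamma_1=\mathrm{SL}_2(\mathbf C)$. By (5.3), $\Gamma_1$ contains the maximal torus that preserves the two eigenlines of $B$. Its Lie algebra is the sum of the Lie algebra of this torus and of zero, one or two root spaces.

Conjugate loops have conjugate monodromies, so $\Gamma_1$ is stable under complex conjugation. Conjugation exchanges the eigenlines of $B$, and hence the two root spaces. Thus either $\Gamma_1=\mathrm{SL}_2(\mathbf C)$, or its identity component is the torus. Suppose the latter. Every element of $\Gamma_1$ is then diagonal or antidiagonal in an eigenbasis of $B$.

With $w=\mathrm e^{is}$, the equation of $\Sigma$ becomes

$$(wv)^2=w\bigl(aw^2+(2E+1)w+a\bigr).$$

Hence $\Sigma$ is an elliptic curve $\overline\Sigma$ with the two points $w=0,\infty$ removed. The form $d\tau=ds/v$ is holomorphic and nowhere zero on $\overline\Sigma$. In the local coordinate $\tau$, the linearization of (3.1) is

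$$\xi''+(2+\delta\cos s)\,\xi=0 . \tag{5.4}$$

This equation is regular on $\Sigma$. The function $c=\cos s$ has a double pole at each removed point and satisfies $(c')^2=(1-c^2)(2E+1+2ac)$. Centering $\tau$ at either point gives $c\sim-2/(a\tau^2)$.

By (5.1), equation (5.4) has there the Frobenius solutions $\tau^{1/2\pm\nu}(1+O(\tau))$. The local monodromy has eigenvalues $-\mathrm e^{\pm2\pi i\nu}$. Again by (5.1), these are distinct and have nonzero sum.

Let $\xi_\pm$ be the solutions of (5.4) corresponding to the eigenbasis of $B$. Diagonal and antidiagonal matrices of determinant $1$ multiply $\xi_+\xi_-$ by $\pm1$. So $(\xi_+\xi_-)^2$ is single-valued and holomorphic on $\Sigma$.

At a removed point, the local monodromy has nonzero trace, and is therefore diagonal. Its eigenvalues are distinct, so $\xi_\pm$ are multiples of the two Frobenius solutions, and $\xi_+\xi_-=O(\tau)$. Thus $(\xi_+\xi_-)^2$ extends to a holomorphic function on the compact connected curve $\overline\Sigma$, with a zero. It must vanish identically, which is a contradiction.

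**Third-order jets.** We show that the truncation $\Gamma_3\to\Gamma_1$ has a nontrivial kernel. Otherwise it is an isomorphism of complex Lie groups. Let $g_M\in\Gamma_3$ be the lift of $M\in\mathrm{SL}_2(\mathbf C)$. As in Bochner's linearization argument, average over the Haar probability measure:

$$g=\int_{\mathrm{SU}(2)}M^{-1}\circ g_M\,dM=\mathrm{id}+P_0,$$

where $P_0$ is homogeneous cubic. The identity of $3$-jets $g\circ g_M=M\circ g$ holds for $M\in\mathrm{SU}(2)$. By holomorphy, it holds on $\mathrm{SL}_2(\mathbf C)$. Taking $M=B$ gives $P=B\circ P_0-P_0\circ B$, so

$$\zeta\circ P=\mathrm e^{i\vartheta}\,\zeta\circ P_0-\zeta\circ P_0\circ B .$$

Composition with $B$ is diagonal on monomials in $\zeta,\bar\zeta$, and it multiplies $\zeta^2\bar\zeta$ by $\mathrm e^{i\vartheta}$. The coefficient of $\zeta^2\bar\zeta$ on the right is therefore zero, contradicting (5.3).

**Higher-order jets.** For $j\ge2$, let $N_j$ be the kernel of $\Gamma_j\to\Gamma_{j-1}$. By area preservation, its elements have the form

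$$\mathrm{id}+(\partial_yQ,-\partial_xQ),$$

with $Q$ a homogeneous polynomial of degree $j+1$. Composition adds these polynomials. As an algebraic subgroup of a complex vector space, $N_j$ is a linear subspace.

Conjugation in $\Gamma_j$ shows that $N_j$ is invariant under $\Gamma_1=\mathrm{SL}_2(\mathbf C)$. This group acts irreducibly on binary forms of degree $j+1$. Hence $N_j$ is either trivial or the whole space, of dimension $j+2$.

We have shown that $N_3$ is nontrivial. Suppose that $N_j$ is nontrivial for some odd $j\ge3$. Lift to $\Gamma_{j+2}$ the elements $x^{j+1}$ of $N_j$ and $y^4$ of $N_3$. Their commutator lies in $N_{j+2}$ and corresponds, up to sign, to the Poisson bracket

$$\{x^{j+1},y^4\}=4(j+1)x^jy^3\ne0 .$$

By induction, $N_j$ has dimension $j+2$ for every odd $j\ge3$. Since $\dim\Gamma_1=3$,

$$\dim\Gamma_k\ge\sum_{\substack{1\le j\le k\\ j\text{ odd}}}(j+2)\ge\frac{k^2}4 .$$

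Together with (5.2), this concludes the proof. ∎

**Corollary 5.2 (Potentials covered by the lower bound).** *The conclusions of Theorem 4.1 hold for $V_\delta$ whenever $\delta\ne0$. For every real-analytic $W$ on $\mathbf T^2$, they also hold for $(1-\lambda)W+\lambda V_{1/2}$, for all but countably many $\lambda\in\mathbf R$.*

*Proof.* The first assertion follows from Proposition 5.1. For the second, take for each $k$ a maximizing point for $V_{1/2}$ and the minors $\Delta_n$ from the proof of Lemma 3.3. Keep this point fixed in the variables $(q,p)$. By (3.2), each minor is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. Outside the countable set of all their roots, $d_k\ge k^2/4$ for every $k$. ∎

## 6 Extensions and perspectives

For the potentials of Corollary 5.2, residual minimization over a fixed architecture cannot keep $\mathscr R_\gamma$ below a constant less than $1$ as $\gamma\to0$. One must either enlarge the architecture or select the weights in another way.

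Our compactness argument gives no rate for the first option, and no numerical value for $\gamma_0$. An effective version would require, among other things, lower bounds on the minors in Lemma 3.3.

Theorem 4.3 provides an instance of the second option. Its residual can be of order $1/\gamma$, so the effect of time discretization needs a separate analysis. The martingale form of the control variate in [16], which uses only $\psi$ and $\nabla_p\psi$, is a natural implementation.

Finally, the argument is specific to two degrees of freedom. Lemma A.1 uses the fact that invariant tori separate an energy surface, which fails in higher dimensions.

## A A first integral carrying a current

We use the following case of the KAM theorem with smooth interpolation of the tori [17, Theorem A]. Let $\Omega=\{\omega\in\mathbf R^2:|\omega|<4\}$, fix a small $c>0$, and put $H_\epsilon=|p|^2/2+\epsilon V$. For small $\epsilon>0$, there is a $C^1$ diffeomorphism $\Psi_\epsilon$ from $\mathbf T^2\times\Omega$ onto an open subset of $\mathcal X$, which tends uniformly to the identity as $\epsilon\to0$. The torus $\Psi_\epsilon(\mathbf T^2\times\{\omega\})$ is invariant under the flow of $H_\epsilon$ whenever $|\omega|\le3$ and

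$$|n\cdot\omega|\ge c|n|^{-2}\qquad\text{for all }n\in\mathbf Z^2\setminus\{0\}. \tag{A.1}$$

**Lemma A.1.** *For every real-analytic $V$ on $\mathbf T^2$ and every unit vector $\mathbf e$, the flow of $H$ has a compactly supported Lipschitz first integral $\chi$ with $\langle f,\chi\rangle>0$.*

*Proof.* Let $\alpha(\omega)$ be the angle from $\mathbf e$ to $\omega$. Let $\Theta\subset[-\frac12,\frac12]$ be the compact set of angles whose unit vectors satisfy (A.1). It has positive measure when $c$ is small. Define

$$b(\alpha)=\min\bigl\{|\Theta\cap(-\infty,\alpha]|,\ |\Theta\cap[\alpha,\infty)|\bigr\}.$$

This function is Lipschitz, nonnegative and not identically zero. It is supported in $[-\frac12,\frac12]$ and locally constant outside $\Theta$.

Let $\kappa$ be smooth, positive on $(1,2)$ and zero elsewhere. Denote by $\omega(q,p)$ the second component of $\Psi_\epsilon^{-1}(q,p)$, and set

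$$\chi_\epsilon=\kappa(H_\epsilon)\,b\bigl(\alpha(\omega)\bigr)$$

on the image of $\Psi_\epsilon$, and $\chi_\epsilon=0$ elsewhere. For small $\epsilon$, we have $1<|\omega|<3$ and $\mathbf e\cdot p>0$ on the support of $\chi_\epsilon$. This support is a nonempty compact subset of the image, and $\chi_\epsilon$ is Lipschitz.

The tori with $1\le|\omega|\le3$ and $\alpha(\omega)\in\Theta$ are invariant. Along an orbit contained in one of them, both factors of $\chi_\epsilon$ are constant. Any other orbit never meets these tori, so $\chi_\epsilon$ is locally constant along it. Thus $\chi_\epsilon$ is a first integral of $H_\epsilon$.

The map $(q,p)\mapsto(q,\sqrt\epsilon\,p)$ sends orbits of $H$ to orbits of $H_\epsilon$. The function $\chi(q,p)=\chi_\epsilon(q,\sqrt\epsilon\,p)$ therefore has the required properties. ∎
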